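# LEARNING TO DECODE WITH THE KERNEL TRICK: STABLE RECOVERY OF K-PARAMETER SIGNALS FROM K+1 MEASUREMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kernel compressive sensing aims to recover a signal governed by $K$ hidden parameters from roughly $2K$ random measurements, using a model learned from examples. We prove that this is possible, and that $K+1$ measurements are already enough. Suppose the signals lie within distance $r$ of an unknown algebraic model of dimension $K$ and degree $D$. For every $n>K$, we give a learned decoder that recovers a new signal from $n$ Gaussian measurements with error $\tilde O(n^2D^{1/(n-K)}r)$, with probability $0.99$. The threshold $K+1$ and the factor $D^{1/(n-K)}$ cannot be improved, even by a decoder that knows the model and has unlimited time. We assume nothing about curvature, singularities, sampling density or the direction of the deviations, and the data may contain arbitrary outliers. For $n=2K$, the decoder needs $2^{O(K)}D^4$ examples, whatever the accuracy and the signal length. Its running time is polynomial in this number, the signal length and $\log(1/r)$.

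**Index Terms:** Compressive sensing, kernel methods, manifold learning, Tyler's estimator, Kakeya estimates.

## 1. INTRODUCTION

A polynomial kernel turns curved structure into linear dependence. For instance, the points $(\cos z,\sin z)$ lie on no line, but their six quadratic features $1,x_1,x_2,x_1^2,x_1x_2,x_2^2$ span only five dimensions. In degree $k$, they span $2k+1$ of the $\binom{k+2}{2}$ dimensions available.

In general, let $\Phi$ be the feature map of the kernel $(\langle x,x'\rangle+1)^k$ on $\mathbb R^p$. The *kernel rank* of a nonempty set $X$ is
$$d_k(X)=\dim\operatorname{span}\Phi(X).$$
Equivalently, it is the dimension of the space of polynomials of degree at most $k$ restricted to $X$. We call $X$ a *$(K,D)$-model*, for $D\ge1$, if
$$d_k(X)\le D\binom{K+k}{K}\qquad\text{for all }k\ge1. \tag{1}$$
Examples include varieties of dimension $K$ and degree $D$, unions of $D$ affine $K$-planes, and images of piecewise polynomial maps of $K$ parameters.

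Qi and Hughes [1] proposed using this nonlinear sparsity in compressive sensing. Their goal was to learn the model from sample signals and then recover a new signal from about $2K$ measurements. Their error bound, however, needs more measurements than the dimension $d$ of a subspace of feature space, and $d$ can be far larger than $K$. It also takes that subspace as given and assumes measurement vectors that are Gaussian in feature space, which ordinary measurements do not supply.

Other work reaches parts of this goal. Random projections embed manifolds of bounded reach and volume [2]. Given a multiscale approximation of such a manifold, Iwen and Maggioni [3] recover a signal up to a constant times its distance from the manifold, plus $\epsilon$. They use $O(K\log(K/(\epsilon\cdot\text{reach}))+\log\text{volume})$ measurements. Bora et al. [4] obtain a similar error for a known generative network, provided a nonconvex problem is solved. On a known variety, $K+1$ generic measurements identify a point [5, 6], but the stability analysis in [5] is local and depends on a condition number.

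For unknown models, Hazan and Ma [7] learn encodings whose length is polynomial in the feature-space dimension and the inverse of an additive error. González-Sanz et al. [8] estimate the defining equations under a statistical noise model. The comparison of $d_k(X)$ with $\binom{n+k}{k}$, which we also use, appears in matrix completion [9] and in covering bounds [10]. We know of no earlier learned decoder with a global stability guarantee whose number of measurements depends only on $K$.

In this paper, we construct such a decoder for every $n>K$. It never fits the model. It learns only a *score*, which is low at the measurements of signals near the model and high almost everywhere else. To predict a measurement that was not taken, we rotate one actual measurement vector toward the new one. Each guess at the missing value implies a value for every rotated measurement. We show that only a nearly correct guess keeps the score low throughout the rotation.

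Several ingredients come from earlier work. The score is related to Taubin's approximate distance to a zero set [11]. We train it with a matrix version of Tyler's iteration [12], and a related scaling is used for robust subspace recovery in [13]. Our proof that low scores are rare follows Kane [14] and Kelley and Meka [15], with the dependence on the degree made linear. Reading a new coordinate from a moving projection goes back to Kronecker (see [16]), and our version of it is a Hough transform [17]. Its analysis uses Córdoba's argument for the planar Kakeya problem [18].

Section 2 describes the decoder, and Section 3 works out its guarantee for several models. Section 4 proves the error bound and the lower bound.

## 2. SIGNAL RECOVERY BY SCORING ROTATED MEASUREMENTS

Let $\mu$ be any probability distribution on the unit ball of $\mathbb R^p$. The training signals $x^{(1)},\dots,x^{(m)}$ and the unknown $y$ are independent draws from $\mu$. We observe
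$$b=Ay+\eta,$$
where $A$ is an independent $n\times p$ matrix with i.i.d. $\mathcal N(0,1)$ entries and $\eta$ is a measurement error. The decoder takes a degree $k\ge1$, a tolerance $r\in(0,1]$ and a parameter $\delta\in(0,\frac12]$. Set
$$N=\binom{n+k}{k},\qquad \rho=r\sqrt{n/\delta},\qquad h=\frac{\rho}{200\sqrt k}.$$
Throughout, $c$ and $C$ are positive absolute constants whose values may change.

**Features.** We apply a kernel to the measurement vectors. For $z\in\mathbb R^n$, let $\phi(z)\in\mathbb R^N$ have entries $z^\gamma/(\rho^{|\gamma|}\sqrt{\gamma!})$, indexed by multi-indices with $|\gamma|\le k$. Then
$$\langle\phi(z),\phi(z')\rangle=\sum_{l=0}^k\frac{\langle z,z'\rangle^l}{\rho^{2l}\,l!}. \tag{2}$$
Define $N\times N$ matrices $U(z)$ and $J(z)$ by
$$\phi(z+u)=U(z)\phi(u),\qquad J(z)=U(z)U(z)^T.$$
By Taylor's formula, the columns of $U(z)$ are $\rho^{|\gamma|}\partial^\gamma\phi(z)/\sqrt{\gamma!}$. When the indices are sorted by degree, $U(z)$ is triangular with unit diagonal. Also, $U(z+z')=U(z)U(z')$.

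An orthogonal map $O$ preserves (2). Hence $\phi(Oz)=\tilde O\phi(z)$ and $U(Oz)=\tilde OU(z)\tilde O^T$ for some orthogonal $\tilde O$. For a unit vector $\theta$,
$$U(t\theta)=e^{tB_\theta},\qquad B_\theta^{k+1}=0,\qquad \|B_\theta\|_{op}\le\sqrt k/\rho. \tag{3}$$
Indeed, when $\theta$ is the first coordinate vector, $B_\theta$ is a shift with weights $\sqrt{\gamma_1}/\rho$. The general case follows by rotation.

**The score.** Let $J_j=J(Ax^{(j)})$. Starting from $Q=I$, compute
$$S=\frac Nm\sum_{j=1}^m\frac{J_j}{\operatorname{tr}(QJ_j)}. \tag{4}$$
Stop if $S\preceq2Q^{-1}$. Otherwise replace $Q$ by $S^{-1}$ and repeat. With the final $Q$, define
$$\psi_A(z)=\frac{\phi(z)^TQ\,\phi(z)}{\operatorname{tr}(QJ(z))}\in(0,1]. \tag{5}$$
The score is small where the polynomial map $Q^{1/2}\phi$ is small compared with its derivatives. We can train it in the same way for any matrix in place of $A$.

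**Predicting a new measurement.** Draw $g\sim\mathcal N(0,I_p)$. Let $a_n$ be the last row of $A$, and let $A_\alpha$ be $A$ with this row replaced by $a_n\cos\alpha+g\sin\alpha$. A guess $t$ for $\langle g,y\rangle$ gives the following guess for $A_\alpha y$:
$$b_\alpha(t)=(b_1,\dots,b_{n-1},\ b_n\cos\alpha+t\sin\alpha).$$
Let $\mathcal G=h\mathbb Z\cap[-1/\delta,1/\delta]$. Draw $T=\lceil C\log(|\mathcal G|/\delta)\rceil$ independent uniform angles $\alpha_i$, and set
$$\hat t(g)=\arg\min_{t\in\mathcal G}\ \frac1T\sum_{i=1}^T\psi_{A_{\alpha_i}}\big(b_{\alpha_i}(t)\big). \tag{6}$$

**Recovering the signal.** Repeat this for $q=\lceil C(p+\log(1/\delta))\rceil$ independent vectors $g$. Collect them as the rows of a matrix $G$, and collect the predictions in $\hat t\in\mathbb R^q$. Output any $\hat y$ with
$$\|G\hat y-\hat t\|_1\le\min_{x\in[-1,1]^p}\|Gx-\hat t\|_1+qr. \tag{7}$$

### 2.1. Cost of the Computation

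We first show that iteration (4) stops quickly. Consider
$$\Pi(Q)=\frac Nm\sum_j\log\operatorname{tr}(QJ_j)-\log\det Q.$$
Since $\det J_j=1$, the arithmetic-geometric mean inequality gives $\Pi\ge N\log N$. By (3), $\|U(z)\|_{op}\le(1+\sqrt k\|z\|/\rho)^k$, so
$$\Pi(I)\le N\log N+2Nk\log\big(1+\sqrt k\|A\|_{op}/\rho\big).$$

In an update, the ratios $\operatorname{tr}(S^{-1}J_j)/\operatorname{tr}(QJ_j)$ average to $1$. By Jensen's inequality, the first term of $\Pi$ does not increase. The second changes by $\sum_i\log\lambda_i$, where the $\lambda_i$ are the eigenvalues of $Q^{1/2}SQ^{1/2}$. These sum to $N$ and one of them exceeds $2$, so
$$\sum_i\log\lambda_i=\sum_i(\log\lambda_i-\lambda_i+1)\le\log2-1<0.$$
Thus there are $O(Nk\log(2+k\|A\|_{op}/\rho))$ updates.

The objective in (6) is a rational function of $t$ of degree at most $2kT$, with no real poles. Unless it is constant, it has at most $4kT$ critical points. Sturm sequences and bisection locate the grid cells containing them. Only the endpoints of these cells and of $\mathcal G$ need to be compared. Finally, (7) is a linear program solved to a given accuracy.

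The expected number of real arithmetic operations is therefore polynomial in $N$, $m$, $p$ and $\log(1/(r\delta))$.

## 3. RESULTS FOR SAMPLE MODELS

The statements in this section follow from Theorem 1 below, whose only requirement on the model is $d_k(X)\le\delta N$. Given a $(K,D)$-model and any $n>K$, choose
$$\kappa=(D/\delta)^{1/(n-K)},\qquad k=\lfloor n\kappa\rfloor.$$
The requirement then holds, because
$$N\Big/\binom{K+k}{K}=\prod_{i=K+1}^n\Big(1+\frac ki\Big)\ge\kappa^{n-K}=\frac D\delta.$$
Moreover, $N\le(e(n+k)/n)^n\le(2e\kappa)^n$. With $\lceil N^2/\delta^2\rceil$ examples, and outside an event of probability $C\delta$, we obtain
$$\operatorname{dist}(y,X)\le r\quad\Longrightarrow\quad\|\hat y-y\|\le C\delta^{-3/2}\,n^2\kappa\log(n\kappa/\delta)\;r. \tag{8}$$
Three choices of $n$ illustrate the tradeoff.

| Measurements $n$ | Factor $\kappa$ | Bound on $N$ |
|---|---|---|
| $K+1$ | $D/\delta$ | $(2eD/\delta)^{K+1}$ |
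| $2K$ | $(D/\delta)^{1/K}$ | $(2e)^{2K}(D/\delta)^2$ |
| $K+\lceil\log_2(D/\delta)\rceil$ | at most $2$ | $2^{O(K)}(D/\delta)^{O(1)}$ |

**Piecewise polynomial models.** Suppose $X$ is covered by the images of $L$ polynomial maps $\mathbb R^K\to\mathbb R^p$ of degree at most $\ell\ge1$. Composing a polynomial with these maps gives
$$d_k(X)\le L\binom{K+\ell k}{K}\le L\ell^K\binom{K+k}{K}.$$
So $D=L\ell^K$, and for fixed $\delta$, $2K$ measurements give error $\tilde O(K^2\ell L^{1/K}r)$. The case $\ell=1$ includes unions of subspaces and ReLU generators with $L$ linear regions.

**Varieties.** Chardin [19] proved (1) for reduced varieties of pure dimension $K$ and degree $D$. Thus (8) applies to them, including singular and reducible ones.

**Analytic models.** Fix a map that is real analytic near $[0,1]^K$. On the cube, it is uniformly within $r$ of a polynomial map of degree $O(\log(1/r))$. We may therefore take $D=O(\log^K(1/r))$. For any distribution on its image and fixed $\delta$, we reach accuracy $\epsilon$ from $K+1$ measurements and only $\operatorname{polylog}(1/\epsilon)$ examples.

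**Compressed training data.** Computing $\hat t(g)$ uses a training signal only through $Ax^{(j)}$ and $\langle g,x^{(j)}\rangle$. The proof below also allows a separate batch of examples for each $g$. Hence the same guarantee holds with $qm$ training signals, each seen through only $n+1$ measurements.

## 4. ERROR ANALYSIS OF THE DECODER

**Theorem 1.** *Let $m\ge N^2/\delta^2$. For every distribution $\mu$ on the unit ball, every nonempty $X\subset\mathbb R^p$ with $d_k(X)\le\delta N$, and arbitrary measurement error with $\|\eta\|\le h$, the decoder of Section 2 satisfies*
$$\Pr\big(\operatorname{dist}(y,X)\le r\ \text{ and }\ \|\hat y-y\|>30\Delta\big)\le C\delta,$$
*where*
$$\Delta=\delta^{-3/2}\,kn\log(kn/\delta)\;r.$$

The probability is over the training signals, $y$, $A$ and the decoder's random choices. The decoder does not depend on $X$, so $X$ may be whichever model best fits $\mu$. The part of $\mu$ farther than $r$ from $X$ is unrestricted, and it may be most of the data.

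Taking the closure of $X$ does not change $d_k(X)$, so we assume that $X$ is closed. Write $X_r=\{x:\operatorname{dist}(x,X)\le r\}$ and
$$V(z)=\frac{Q^{1/2}U(z)}{\|Q^{1/2}U(z)\|_F},\qquad\text{so that}\qquad\psi_A(z)=\|V(z)\phi(0)\|^2.$$

### 4.1. Properties of the Score

**Lemma 1.** *For orthogonal $O$, we have $\psi_{OA}(Oz)=\psi_A(z)$. Moving $z$ by at most $h$ changes $\psi_A(z)$ by at most $0.01$.*

*Proof.* Replacing $A$ by $OA$ conjugates every matrix in (4) by $\tilde O$, which proves the first claim. The derivative of $Q^{1/2}U(z)$ in a unit direction $\theta$ is $Q^{1/2}U(z)B_\theta$. By (3), the derivative of $V$ therefore has Frobenius norm at most $\sqrt k/\rho$. Thus $\psi_A$ is $(2\sqrt k/\rho)$-Lipschitz. $\square$

Next we show that signals near the model score low.

**Lemma 2.** $\ \mathbb E\big[\psi_A(Ay)\,\mathbf 1\{y\in X_r\}\big]\le C\delta$.

*Proof.* Fix the training signals. For each $x^{(j)}\in X_r$, choose $\bar x^{(j)}\in X$ within distance $r$ of it, and put $u_j=A(\bar x^{(j)}-x^{(j)})$. For every $j$, let $V_j=V(Ax^{(j)})$.

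Let $P$ be the orthogonal projector onto the span of $Q^{1/2}\phi(AX)$. Since $\phi(Ax)$ is a linear function of $\Phi(x)$, the rank of $P$ is at most $\delta N$. The stopping rule says that $\frac1m\sum_jV_jV_j^T\preceq\frac2NI$. Hence
$$\frac1m\sum_j\|PV_j\phi(0)\|^2\le\frac1m\sum_j\|PV_j\|_F^2\le2\delta. \tag{9}$$

For $x^{(j)}\in X_r$, the vector $V_j\phi(u_j)$ is a multiple of $Q^{1/2}\phi(A\bar x^{(j)})$. So the contraction $(I-P)V_j$ annihilates $\phi(u_j)$. Using $\langle\phi(0),\phi(u_j)\rangle=1$ and (2), we get
$$\|(I-P)V_j\phi(0)\|^2\le\operatorname{dist}\big(\phi(0),\mathbb R\phi(u_j)\big)^2=1-\frac1{\|\phi(u_j)\|^2}\le1-e^{-\|u_j\|^2/\rho^2}\le\frac{\|u_j\|^2}{\rho^2}.$$
The expectation of the last term over $A$ is at most $nr^2/\rho^2=\delta$. Adding (9) gives
$$\mathbb E\,\frac1m\sum_j\psi_A(Ax^{(j)})\,\mathbf 1\{x^{(j)}\in X_r\}\le3\delta. \tag{10}$$

It remains to pass to a new signal. Fix $A$ and $\lambda\in[0,1]$. As $Q$ varies, the sets
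$$\{x\in X_r:\ \phi(Ax)^TQ\phi(Ax)-\lambda\operatorname{tr}(QJ(Ax))>0\}$$
have VC dimension at most $N^2$, because the inequality is linear in $Q$. For a class of VC dimension $v$, the expected largest difference between empirical and true probabilities is at most $C\sqrt{v/m}$ [20, Sec. 8.3]. Here this is at most $C\delta$. Integrating over $\lambda$ and using (10) proves the lemma. $\square$

Low scores are nevertheless rare, whatever matrix the training produces.

**Lemma 3.** *Let $\psi$ be given by (5) for any $Q\succ0$. For all $z\in\mathbb R^n$ and $\sigma>0$, with $w\sim\mathcal N(0,I_n)$,*
$$\Pr\big(\psi(z+\sigma w)\le\tfrac12\big)\le Ck\rho/\sigma.$$

*Proof.* We use the Macintyre–Fuchs inequality [21]: for a nonzero univariate polynomial $P$ of degree at most $\ell$, the set $\{x\in\mathbb R:|P'(x)/P(x)|>t\}$ has length at most $C\ell/t$.

Let $f$ be a nonzero polynomial on $\mathbb R^n$ of degree at most $k$, and let $w'$ be an independent copy of $w$. We claim that
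$$\Pr\big(|\langle\nabla f(w),w'\rangle|>t|f(w)|\big)\le Ck/t. \tag{11}$$
Put $w_\theta=w\cos\theta+w'\sin\theta$ for $|\theta|\le\pi/2$. The pair $(w_\theta,\partial_\theta w_\theta)$ has the same law as $(w,w')$. With $x=\tan(\theta/2)\in[-1,1]$, we have $f(w_\theta)=P(x)/(1+x^2)^k$, where $P$ is almost surely nonzero and has degree at most $2k$. Therefore
$$\big|\partial_\theta\log|f(w_\theta)|\big|\le|P'(x)/P(x)|+k,\qquad d\theta\le2\,dx.$$
Averaging over $\theta$ proves (11) for $t\ge2k$. For smaller $t$ it is trivial.

Let $\mathcal E$ be the event in the lemma, and let $\omega=\Pr(\mathcal E)$. By (11),
$$\mathbb E\left[\left|\frac{\langle\nabla f(w),w'\rangle}{f(w)}\right|^{1/2}\mathbf 1_{\mathcal E}\right]\le\int_0^\infty\min(\omega,Ck/s^2)\,ds\le C\sqrt{k\omega}. \tag{12}$$

Now let $H$ be a nowhere vanishing polynomial map of degree at most $k$ into a Euclidean space. Norms of derivative tensors below are Frobenius norms. Apply (12) to $f=\langle\xi,H\rangle$, where $\xi$ is an independent standard Gaussian vector.

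For fixed $w$, the variable $\langle\xi,\nabla H(w)w'\rangle$ has second moment $\|\nabla H(w)\|^2$ and fourth moment at most $9\|\nabla H(w)\|^4$. By the Paley–Zygmund inequality, its absolute value is at least $\|\nabla H(w)\|/2$ with probability at least $1/16$. Meanwhile, $|\langle\xi,H(w)\rangle|>3\|H(w)\|$ has probability below $1/32$. Integrating out $\xi$ and $w'$ gives
$$\mathbb E\big[(\|\nabla H(w)\|/\|H(w)\|)^{1/2}\,\mathbf 1_{\mathcal E}\big]\le C\sqrt{k\omega}. \tag{13}$$

Take $F(w)=Q^{1/2}\phi(z+\sigma w)$. Since $Q$ and $U$ are invertible, $\nabla^lF$ vanishes nowhere for $l\le k$. Define
$$Y_j=\left(\frac{\|\nabla^jF\|}{\|\nabla^{j-1}F\|}\right)^{1/2},\qquad Z=\sum_{j=1}^kj^{-5/4}Y_j.$$
By (13), $\mathbb E[Z\mathbf 1_{\mathcal E}]\le C\sqrt{k\omega}$. For $1\le l\le k$, the arithmetic-geometric mean inequality gives
$$\left(\frac{\|\nabla^lF\|}{\|F\|}\right)^{1/(2l)}\le\frac1l\sum_{j\le l}Y_j\le l^{1/4}Z.$$
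From the formula for the columns of $U$, and since $l^l\le e^l\,l!$,
$$\frac1{\psi(z+\sigma w)}=\sum_{l=0}^k\frac{(\rho/\sigma)^{2l}}{l!}\frac{\|\nabla^lF\|^2}{\|F\|^2}\le\sum_{l\ge0}\left(\frac{e\rho^2Z^4}{\sigma^2}\right)^l.$$
On $\mathcal E$ the left side is at least $2$, which forces $Z\ge c\sqrt{\sigma/\rho}$. Hence $c\,\omega\sqrt{\sigma/\rho}\le C\sqrt{k\omega}$, as required. $\square$

### 4.2. From the Score to the Signal

Angles carry the uniform probability measure. We write $|\cdot|$ for this measure and for its product with Lebesgue measure. Let $e_n$ be the last coordinate vector of $\mathbb R^n$, and define
$$\Psi(\alpha,s)=\psi_{A_\alpha}(A_\alpha y+se_n),\qquad M_\beta(u)=\int\Psi\big(\alpha,u\sin(\alpha-\beta)\big)\,d\alpha.$$
When $\eta=0$, $M_0(u)$ is the average score of a guess that is wrong by $u$. The next lemma excludes all distant guesses at once.

**Lemma 4.** *Fix $y$ and the training signals. With probability at least $1-C\delta$ over $A$ and $g$, we have $M_0(u)\ge0.2$ for all $|u|\ge\Delta$.*

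*Proof.* Fix $R\ge\Delta$, and note that $\Delta\ge20h$. Let
$$\Omega=\{\beta:\ M_\beta(u)<0.2\text{ for some }R\le|u|\le2R\},$$
$$\mathcal L=\{(\alpha,s):\ R/20\le|s|\le3R,\ \ \Psi(\alpha,s)\le\tfrac12\}.$$
Rotating the pair $(a_n,g)$ preserves its law and shifts the first argument of $\Psi$. Therefore
$$\Pr(0\in\Omega)=\mathbb E|\Omega|. \tag{14}$$

We first bound the area of $\mathcal L$. By Lemma 1 and the rotation invariance of $A$, the probability $\Pr_A(\psi_A(Ay+v)\le\frac12)$ depends only on $\|v\|$. Call it $\pi(\|v\|)$. Lemma 3 gives
$$\mathbb E_w\,\pi(\sigma\|w\|)\le Ck\rho/\sigma.$$
Integrate this over $R/(40\sqrt n)\le\sigma\le6R/\sqrt n$. The right side contributes $Ck\rho$. With probability at least $c$, we have $\sqrt n/2\le\|w\|\le2\sqrt n$, and then $\sigma\|w\|$ sweeps out all of $[R/20,3R]$. So the left side contributes at least $\frac c{\sqrt n}\int_{R/20}^{3R}\pi(s)\,ds$. Each $A_\alpha$ has the law of $A$, and hence
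$$\mathbb E|\mathcal L|=2\int_{R/20}^{3R}\pi(s)\,ds\le Ck\rho\sqrt n. \tag{15}$$

We next bound $|\Omega|$ in terms of $|\mathcal L|$. For each $\beta\in\Omega$, choose a value $u_\beta$ witnessing its membership. Since $M_\beta$ is continuous, this can be done measurably from a fixed countable dense set. Consider the tube
$$\mathcal T_\beta=\{(\alpha,s):|s-u_\beta\sin(\alpha-\beta)|\le h\}.$$
Along its central curve, $\Psi\le0.4$ for at least half of the angles. Also, $|\sin(\alpha-\beta)|\ge0.1$ for at least nine tenths of them. At an angle with both properties, Lemma 1 puts the whole cross-section of the tube in $\mathcal L$. Thus
$$|\mathcal T_\beta\cap\mathcal L|\ge0.8h. \tag{16}$$

The central curves of two tubes differ by a sinusoid of amplitude
$$|u_\beta e^{i\beta}-u_{\beta'}e^{i\beta'}|\ge R|\sin(\beta-\beta')|.$$
The tubes meet only at angles where this sinusoid is at most $2h$ in absolute value. Consequently,
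$$\int_\Omega|\mathcal T_\beta\cap\mathcal T_{\beta'}|\,d\beta'\le\int2h\min\Big(1,\frac{2h}{R|\sin(\beta-\beta')|}\Big)d\beta'\le\frac{Ch^2}R\log\frac Rh. \tag{17}$$
Let $f=\int_\Omega\mathbf 1_{\mathcal T_\beta}\,d\beta$. By (16), the Cauchy–Schwarz inequality and (17),
$$(0.8h|\Omega|)^2\le\Big(\int_{\mathcal L}f\Big)^2\le|\mathcal L|\int f^2\le|\mathcal L|\,|\Omega|\,\frac{Ch^2}R\log\frac Rh.$$
So $|\Omega|\le C|\mathcal L|R^{-1}\log(R/h)$. With (14) and (15), this yields
$$\Pr(0\in\Omega)\le\frac{Ck\rho\sqrt n}R\log\frac Rh.$$

Finally, sum over $R=\Delta,2\Delta,4\Delta,\dots$. Since $\Delta=\delta^{-1}k\rho\sqrt n\log(kn/\delta)$ and $\log(\Delta/h)\le C\log(kn/\delta)$, the sum is at most $C\delta$. $\square$

*Proof of Theorem 1.* Consider one vector $g$, and let $t^*=\langle g,y\rangle$. Outside an event of probability $C\delta$, either $y\notin X_r$ or all of the following hold:

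1. $M_0(0)\le0.1$, by Lemma 2 and Markov's inequality.
2. $M_0(u)\ge0.2$ for all $|u|\ge\Delta$, by Lemma 4.
3. $|t^*|\le1/\delta$, by Markov's inequality.
4. For every $t\in\mathcal G$, the average of $\Psi(\alpha_i,(t-t^*)\sin\alpha_i)$ is within $0.01$ of $M_0(t-t^*)$, by Hoeffding's inequality and a union bound.

The exceptional event does not involve $\eta$. Assume that all four statements hold. The vector $b_\alpha(t)$ is within $\|\eta\|\le h$ of $A_\alpha y+(t-t^*)\sin\alpha\,e_n$. By Lemma 1, the objective in (6) is therefore within $0.02$ of $M_0(t-t^*)$ on the grid.

Some grid point lies within $h$ of $t^*$, and the objective there is at most $0.13$. At every grid point with $|t-t^*|\ge\Delta$, it is at least $0.18$. Hence
$$\Pr\big(y\in X_r\text{ and }|\hat t(g)-\langle g,y\rangle|\ge\Delta\big)\le C\delta. \tag{18}$$

We finish with the usual argument for $\ell_1$ decoding [22]. Let $\zeta=\hat t-Gy$ and $\mathcal B=\{i:|\zeta_i|\ge\Delta\}$. By (18) and Markov's inequality, the probability that $y\in X_r$ and $|\mathcal B|>q/100$ is at most $C\delta$. For our choice of $q$, standard Gaussian estimates [20, 23] give, with probability at least $1-\delta$,
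$$\|Gv\|_2\le2\sqrt q\,\|v\|\quad\text{and}\quad\|Gv\|_1\ge\tfrac q2\|v\|\qquad\text{for all }v.$$
Suppose that these bounds hold and that $|\mathcal B|\le q/100$. Put $v=\hat y-y$. Then $\|(Gv)_{\mathcal B}\|_1\le q\|v\|/5$. By (7), $\|Gv-\zeta\|_1\le\|\zeta\|_1+qr$. The triangle inequality, applied on $\mathcal B$ and on its complement, gives
$$\frac q{10}\|v\|\le\|Gv\|_1-2\|(Gv)_{\mathcal B}\|_1\le2\|\zeta_{\mathcal B^c}\|_1+qr\le3q\Delta.$$
Thus $\|\hat y-y\|\le30\Delta$. $\square$

### 4.3. Limits on Any Decoder

The following result shows that the threshold $K+1$ and the exponent of $D$ in (8) are both exact.

**Theorem 2.** *Let $n\ge1$, $K\ge0$ and $D\ge2$ be integers, and let $\eta=0$. For some $p$, there are a union $X\subset\mathbb R^p$ of $D$ affine $K$-planes and a distribution $\mu$ on the unit ball such that the following holds for every decoder, even one that knows $X$ and $\mu$.*

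*(a) If $n>K$, then $\mu$ is supported on $X_r$ for some $r\in(0,1]$, and $\|\hat y-y\|\ge cD^{1/(n-K)}r$ with probability at least $1/3$.*

*(b) If $n\le K$, then $\mu$ is supported on $X$, and $\|\hat y-y\|$ exceeds a fixed positive number with probability at least $1/3$.*

*Proof.* For (a), put $\nu=n-K$, $C_0=10\sqrt2\,e^6$, $\tau=C_0D^{-1/\nu}$ and $r=2\tau$. Let
$$X=\mathbb R^K\times\{e_1,\dots,e_D\}\times\{0\}\subset\mathbb R^K\times\mathbb R^D\times\mathbb R^{p'}.$$
Take $y=(z,e_\iota,\xi)$ with independent parts, where $z\sim\mathcal N(0,\Gamma^2I)$, the index $\iota$ is uniform, and $\xi\sim\mathcal N(0,2\tau^2I/p')$. Split $A=(A_1,A_2,A_3)$ accordingly. Given $A$ and $\iota$, the vector $b$ is Gaussian with mean $A_2e_\iota$ and covariance
$$\Sigma=\Gamma^2A_1A_1^T+2\tau^2A_3A_3^T/p'.$$
Choose $p'$ and $\Gamma$ large. Then, with probability at least $0.99$, all eigenvalues $\lambda_i$ of $\Sigma$ are at least $\tau^2$, and $K$ of them are at least $K$.

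Suppose first that $\tau\le1$, and fix such $A_1$ and $A_3$. We use the standard converse argument from channel coding [24]. Let $f$ and $f_0$ be the densities of $\mathcal N(0,\Sigma)$ and $\mathcal N(0,\Sigma+I)$, and put
$$\mathcal I=\log\frac{f(b-A_2e_\iota)}{f_0(b)}.$$
For any estimate $\hat\iota$ and any $\Lambda>0$, integrating over the decision regions gives
$$\Pr(\hat\iota=\iota)\le\Pr(\mathcal I>\log\Lambda)+\Lambda/D. \tag{19}$$
In an eigenbasis of $\Sigma$, the variable $\mathcal I$ is a sum of independent terms $\frac12\log(1+1/\lambda_i)+\frac12(u_i^2-v_i^2)$. Here $u_i$ and $v_i$ are jointly Gaussian standard normals with squared correlation $\lambda_i/(1+\lambda_i)$. Hence
$$\mathbb E\,\mathcal I\le\nu\log(\sqrt2/\tau)+\tfrac12,\qquad\operatorname{Var}\mathcal I=\sum_i\frac1{1+\lambda_i}\le2\nu.$$
Take $\Lambda=(\sqrt2e^6/\tau)^\nu\le D/10$. By Chebyshev's inequality, (19) is at most $0.18$. An error below $1/\sqrt2$ would identify $\iota$. So, with probability at least $0.8$, the error is at least $1/\sqrt2\ge cD^{1/\nu}r$.

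If $\tau>1$, consider the projection of $\xi$ onto $\ker A_3$. Given $A$, it is a centered Gaussian vector independent of $b$. For large $p'$, it is at distance at least $\tau$ from any fixed vector with probability at least $0.8$. Since $D^{1/\nu}<C_0$, we again have error at least $\tau\ge cD^{1/\nu}r$.

To obtain $\mu$, condition on $\|\xi\|\le r$ and $\|y\|\le R$. For large $p'$ and large $R\ge r$, this event has probability at least $0.99$. Then divide $y$, $X$ and $r$ by $R$.

For (b), omit $\xi$. Every eigenvalue of $\Sigma$ now tends to infinity with $\Gamma$, so $\mathcal I\to0$ in probability. With $\Lambda=1.1$ and large $\Gamma$, (19) bounds the probability of identifying $\iota$ by $0.6$. Condition and rescale as before. $\square$

## 5. CONCLUSION

Signals near an unknown $K$-parameter algebraic model can be recovered stably from $K+1$ Gaussian measurements, by a decoder learned from imperfect examples. Further measurements reduce the dependence on the model's degree to $D^{1/(n-K)}$, which is optimal even when the model is known.

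Some limitations remain. For fixed $\delta$, the upper and lower bounds differ by a factor of $n^2$ and a logarithm. At $n=2K$, our bounds on training size and running time are exponential in $K$. The guarantee concerns a signal drawn from the training distribution, rather than all signals at once, and we have not tested the decoder experimentally. Removing the factor $n^2$ without adding measurements is the most natural next question.
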